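# Equilibrium Selection beyond Zero-Sum with Interchangeable Coarse Correlated Equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

In a two-player, zero-sum game, players who solve the game separately, each from their own description of it, still end up in equilibrium. We show that a public random signal restores this guarantee, for coarse correlated equilibrium (CCE), in every two-player, general-sum extensive form game with perfect recall. Our algorithm, Set PSRO, runs in deterministic polynomial time and gives each player a polytope of plans. The polytopes depend only on the reduced normal form, and any two plans taken from them form an exact CCE with the same payoffs. For any number of players, we give a unique and equally invariant CCE that a correlation device can sample in polynomial time. In contrast, every rule that selects by inspecting the equilibrium polytope, including maximum Gini and maximum entropy, is NP-hard under randomized reductions.

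## 1 Introduction

The minimax solution of a two-player, zero-sum game can be used prescriptively. It is computable in polynomial time from the game tree (Koller et al., 1994), it does not depend on which tree describes the game, and any two optimal strategies are in equilibrium with one another. General-sum games lose this combination of properties, and their players face the equilibrium selection problem (Harsanyi & Selten, 1988).

Marris et al. (2021) pose that problem computationally. They ask for tractable rules that select an equilibrium uniquely and, if possible, without central coordination. Their proposal is the maximum Gini (coarse) correlated equilibrium, MG(C)CE, used as the meta-solver of Joint Policy-Space Response Oracles (JPSRO). This leaves the question open for game trees. MG(C)CE is a quadratic program over exponentially many joint policies, and the equilibrium JPSRO reaches depends on its initial policies and on ties between best responses.

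This paper answers the question for CCEs in two-player games, and answers its centralized version for any number of players. The main idea is never to choose between tied policies. We carry the whole polytope of choices, and shrink it by solving zero-sum games until the remaining choices have no effect on the meta-game.

Section 2 fixes notation. Section 3 defines interchangeable CCE (ICCE) and states the main theorem, together with the result on nested zero-sum games behind it. Section 4 derives decentralized play and shows that two more direct approaches are intractable. Section 5 gives the algorithm, and Section 6 treats more than two players. Full proofs are in the appendices.

One line of related work concerns invariance. Interchangeability is due to Nash (1951), and dependence on the reduced normal form alone is the requirement of Kohlberg & Mertens (1986). The Harsanyi–Selten selection is PSPACE-hard to compute (Goldberg et al., 2013). Hu et al. (2020) and Treutlein et al. (2021) study common-payoff games in which players share an algorithm but no labels. Closest to our result, Tewolde et al. (2025) compute a Nash equilibrium respecting all symmetries of a zero-sum matrix game without finding those symmetries. They show that finding a symmetry-respecting Nash equilibrium is PPAD-complete in general-sum games. They also note that regret learning respects symmetries. Its output, however, is approximate, and changes with the tree or with duplicated actions. We know of no earlier polynomial-time rule for general-sum trees that selects an exact equilibrium from the reduced normal form alone.

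A second line concerns computation. Some exact CCE can be found by the "ellipsoid against hope" method (Papadimitriou & Roughgarden, 2008; Huang & von Stengel, 2008; Jiang & Leyton-Brown, 2015; Farina & Pipis, 2024). Its output depends on a coordinate system, and we run it only after building invariant coordinates. Optimizing particular objectives over equilibria is NP-hard (von Stengel & Forges, 2008; Barman & Ligett, 2015). Our loop of folding a problem, solving it, and refining on failure follows the approach of Anderson et al. (2015) to linear programming without arbitrary choices. Their variables are given and only lack an order, whereas our trees need not share any variables. Measuring progress by matrix rank is familiar from automata learning (Beimel et al., 2000).

## 2 Preliminaries

### 2.1 Coarse Correlated Equilibrium

A game $\Gamma$ is a finite tree with perfect recall, rational payoffs and rational chance probabilities. Its encoding length is $|\Gamma|$. We use the sequence form (Koller et al., 1994). Player $p$ has a polytope of policies $K_p\subseteq\mathbb R^{d_p}$, defined by linear equations and $x\ge0$, whose vertices are the deterministic policies. Let $d=\max_p d_p$. The payoff $G_p$ is multilinear, with one product term per leaf. One coordinate of every policy equals 1, so adding a constant keeps $G_p$ multilinear.

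A finite lottery over joint policies $x$ is a CCE (Moulin & Vial, 1978) if
$$\mathbb E\,G_p(x'_p,x_{-p})\le \mathbb E\,G_p(x)\qquad\text{for all } p \text{ and } x'_p\in K_p .$$

A *presentation* of a nonempty polytope $X$ is a rational affine subspace $A$ such that
$$X=\{x:(x,s)\in A\text{ for some }s\ge0\}.$$
Any linear image of a polytope given by inequalities has a presentation of polynomial size. For a nonempty convex $S\subseteq K_p$, let $\operatorname{face}(S)$ be the smallest face of $K_p$ containing $S$. It is obtained by setting to zero the coordinates that vanish on $S$. Given a presentation of $S$, this takes one linear program (LP) per coordinate.

### 2.2 Reduced Normal Form

Two policies of a player are *equivalent* if they give every player the same payoff against all policies of the others. Identifying equivalent policies maps $K_p$ linearly onto a polytope $\bar K_p$. An *isomorphism* between games $\Gamma$ and $\Gamma'$ is a tuple of affine bijections $\phi_p:\bar K_p\to\bar K'_p$ with
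$$G'_p\circ\phi=c_pG_p+b_p,\qquad c_p>0 .$$
This covers renaming actions, duplicating strategies, adding mixtures as new strategies, rescaling utilities, and any rewriting of the tree that preserves the reduced normal form.

## 3 ICCE and its Computation

### 3.1 Interchangeable Equilibria

An *ICCE* of a two-player game consists of a distribution $\lambda$ on signals $\{1,\dots,T\}$ and nonempty polytopes of *plans* $X\subseteq K_1^T$ and $Y\subseteq K_2^T$, such that:

1. for every $x\in X$ and $y\in Y$, playing $(x_t,y_t)$ with probability $\lambda_t$ is a CCE;
2. the payoffs $G_p(x_s,y_t)$ do not depend on the choice of $x\in X$ and $y\in Y$.

A rule that assigns one ICCE to each game is *invariant* if two conditions hold. First, $X$ and $Y$ are closed under replacing policies by equivalent ones. Second, isomorphic games receive the same $\lambda$, and every isomorphism between them maps the plans of one onto the plans of the other.

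**Theorem 1 (Tractable Invariant Selection).** *There is an invariant rule that assigns an ICCE with $T\le4d+3$ to every two-player game. A deterministic algorithm computes $\lambda$ and presentations of $X$ and $Y$ in time polynomial in $|\Gamma|$. In constant-sum games, $T=1$ and $X,Y$ are the sets of optimal strategies.*

### 3.2 Iterated Minimax

The algorithm maintains two polytopes $X$ and $Y$, initially of dimension zero, under two operations.

- **Append $F$.** Replace $X$ by $X\times F$, or $Y$ by $Y\times F$, for a presented polytope $F$.
- **Play $B$.** For a rational bilinear form $B$, replace $X$ and $Y$ by the optimal sets of the zero-sum game $\max_{x\in X}\min_{y\in Y}B(x,y)$.

After $B$ is played, it is constant on $X\times Y$. The usual LP for one player's optimal set contains the descriptions of both players' sets, so a direct implementation doubles in size with every play. This growth can be avoided.

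**Theorem 2 (Iterated Minimax).** *Consider any sequence of operations, possibly chosen adaptively, whose inputs $F$ and $B$ have total encoding length $L$. Presentations of $X$ and $Y$ can be maintained in total time polynomial in $L$.*

The proof (Appendix A) rests on two facts. A play moves inequalities from one player to the other without creating any. It also increases the combined arithmetic complexity of the two systems of equations only additively.

## 4 Properties of ICCE

### 4.1 Equilibrium Selection Problem

Suppose each player holds a private tree isomorphic to the true game, and knows whether they are player 1 or player 2. Each runs the algorithm of Theorem 1 alone and picks any plan from their polytope. They obtain the same $\lambda$, so one public random number determines a common signal $t$. By invariance, their plans correspond to members of the true game's $X$ and $Y$. They therefore play an exact CCE, with payoffs independent of their trees and their choices. No player communicates, and no device needs to know the game.

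As in any CCE, deviations may not depend on the signal. If they could, every pair $(x_t,y_t)$ in use would be a Nash equilibrium, which is PPAD-hard to find (Chen et al., 2009). The same obstacle prevents removing the signal.

The rule can be made symmetric between the players by letting one more public coin decide who is treated as player 1.

### 4.2 Invariance

One might try to obtain invariance by first converting the tree to a canonical form. That would decide isomorphism, which is hard.

**Theorem 3 (Hardness of Isomorphism).** *Deciding whether two games are isomorphic is coNP-hard, even for two-player, zero-sum games.*

So the two players reach matching solutions even though, unless P = NP, no efficient test could confirm that they hold the same game.

### 4.3 Selecting from the Polytope

In this subsection a (C)CE is a distribution over deterministic joint policies. A *polytope rule* selects a (C)CE in each game subject to one condition. Two games that differ only in leaf payoffs must receive the same selection whenever they have the same (C)CE polytope and the same payoffs at every point of it.

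MG(C)CE and maximum entropy equilibrium (Ortiz et al., 2007) are polytope rules. So are the centroid and maximum welfare with any fixed tie-breaking order.

**Theorem 4 (Hardness of All Polytope Rules).** *Fix any polytope rule, for CE or for CCE, and any $\delta>0$. Unless NP = RP, no randomized polynomial-time algorithm samples, in every two-player game, from a distribution within total variation distance $1-\delta$ of the selected equilibrium.*

MG(C)CE remains tractable on an explicit meta-game, but neither it nor any other polytope rule scales to trees. Theorems 3 and 4 are proved in Appendix C.

## 5 Set PSRO

JPSRO keeps one list of policies for each player. Set PSRO keeps a polytope of such lists. Its *state* is a pair $X\subseteq K_1^k$, $Y\subseteq K_2^l$, and we call the positions in a list *slots*. The state is *settled* if every $G_p(x_i,y_j)$ is constant on $X\times Y$. These constants form the meta-game $M_p[i,j]$.

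The state changes only through the following operation.

**Add($F$).** Given a face $F$ of $K_1$ or $K_2$, append a slot ranging over $F$ for that player. Then, for each new pair of slots $(i,j)$ in order, play $G_1(x_i,y_j)$ and then $-G_2(x_i,y_j)$.

Add leaves the state settled, and can only shrink the set of choices for the old slots.

A *candidate* is a list of weights $\lambda_t$ on pairs of slots $(i_t,j_t)$. Write
$$w_p=\sum_t\lambda_tM_p[i_t,j_t],\qquad x_\lambda=\sum_t\lambda_tx_{i_t},\qquad y_\lambda=\sum_t\lambda_ty_{j_t},$$
and let $X_\lambda$ and $Y_\lambda$ be the sets of these averages. The lists against which the opponent cannot profitably deviate are
$$X^*=\{x\in X:\max_{z\in K_2}G_2(x_\lambda,z)\le w_2\},\qquad Y^*=\{y\in Y:\max_{z\in K_1}G_1(z,y_\lambda)\le w_1\}.$$

> **Algorithm 1: Set PSRO**
>
> 1. Add($K_1$) and Add($K_2$). Subtract $M_p[1,1]$ from each $G_p$. Let the candidate put weight 1 on $(1,1)$.
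> 2. If $X^*$ and $Y^*$ are both nonempty, return $\lambda$ and their projections onto the candidate's slots.
> 3. Let $p=1$ if $Y^*$ is empty, and $p=2$ otherwise. Add($\mathrm{BR}_p$), defined in Section 5.1.
> 4. If the new slot earns player $p$ more than $w_p$ against the candidate, replace the candidate using the meta-solver of Section 5.2.
> 5. Go to step 2.

Consider the traffic lights game of Marris et al. (2021). The first play makes player 1 wait, and leaves player 2 going with any probability of at least $1/11$. The second play makes player 2 go, and the algorithm stops. With the coin of Section 4.1, each player goes half of the time and they never crash.

### 5.1 Best Response Operators

Let $S$ be player 1's optimal set in the zero-sum game with payoff $G_1$ on $K_1\times Y_\lambda$. Then $\mathrm{BR}_1=\operatorname{face}(S)$. The face $\mathrm{BR}_2$ is defined in the same way, with player 2 maximizing $G_2$ against $X_\lambda$. These are side computations and do not change the state.

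### 5.2 Meta-Solver

The meta-solver uses payoffs against existing slots as coordinates. It has three stages.

**Fold.** Let $r_p=\operatorname{rank}M_p\le d$. Choose row and column bases $R_p,C_p$ of $M_p$ greedily in slot order, and keep them until $r_p$ increases. The matrix $Q_p=M_p[R_p,C_p]$ is nonsingular. Let $\kappa_p$ be the largest absolute entry of $M_p$, or 1 if $M_p=0$. Define the linear spaces
$$W_1=\{z\in\mathbb R^{d_1}: G_p(z,y_j)\text{ is constant over }y\in Y,\text{ for }p=1,2\text{ and }j\in C_p\},$$
$$W_2=\{z\in\mathbb R^{d_2}: G_p(x_i,z)\text{ is constant over }x\in X,\text{ for }p=1,2\text{ and }i\in R_p\}.$$
On these spaces there are well-defined linear maps $\alpha=(\alpha_1,\alpha_2)$ and $\beta=(\beta_1,\beta_2)$, where
$$\alpha_p(z)=\big(G_p(z,y_j)/\kappa_p\big)_{j\in C_p},\qquad \beta_p(z)=\big(G_p(x_i,z)/\kappa_p\big)_{i\in R_p}.$$
The *folded game* has strategy sets and payoffs
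$$P_1=\alpha(K_1\cap W_1),\qquad P_2=\beta(K_2\cap W_2),\qquad g_p(a,b)=\kappa_p\,a_p^\top Q_p^{-1}b_p ,$$
with $g_p=0$ if $r_p=0$. The sets are nonempty, because in a settled state every policy occupying a slot of player $p$ lies in $W_p$.

**Solve.** Apply the following version of ellipsoid against hope to the folded game.

**Lemma 1 (Solving in Fixed Coordinates).** *Let $P_p\subseteq\mathbb R^{k_p}$, for $p=1,\dots,n$, be presented polytopes. Let each payoff $g_p$ be a sum of products of rational affine forms, with one factor per player. A deterministic polynomial-time algorithm returns a CCE as a list of at most $1+\sum_p(k_p+1)$ weighted profiles of vertices. The list depends only on the sets $P_p$ and the functions $g_p$, and not on how they are described.*

This gives weights $\lambda_t$ on $T\le4d+3$ pairs of vertices $(a^t,b^t)$.

**Lift.** For every $t$, compute
$$F_t=\operatorname{face}\{z\in K_1\cap W_1:\alpha(z)=a^t\},\qquad F'_t=\operatorname{face}\{z\in K_2\cap W_2:\beta(z)=b^t\}.$$
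Then Add the faces $F_1,F'_1,\dots,F_T,F'_T$ in order. The new candidate puts weight $\lambda_t$ on the slots created for $F_t$ and $F'_t$.

### 5.3 Convergence to Equilibria

**Theorem 5 (Set PSRO Convergence).** *Set PSRO returns an ICCE after at most $(2d+1)^2$ calls to the meta-solver, using $O(d^3)$ slots. It runs in polynomial time, and its output is invariant.*

Appendix B gives the proof and deduces Theorem 1. In outline, an unprofitable best response lowers the dimension of $X_\lambda$ or $Y_\lambda$. A profitable one shows that a rank $r_p$ or a space $W_p$ has grown. The weights $\lambda_t$ affect the state only through the choice of faces, so Theorem 2 bounds the size of all numbers.

## 6 More than Two Players

Settling a state uses the minimax theorem, which has no counterpart for trilinear payoffs. With a correlation device, invariant selection is still tractable.

**Theorem 6 (Invariant Selection for $n$ Players).** *There is a rule that assigns to every $n$-player game an exact CCE $\sigma(\Gamma)$ over profiles of vertices of the polytopes $\bar K_p$. The rule commutes with isomorphisms and with permutations of the players. A randomized algorithm, in time polynomial in $|\Gamma|$ and $\log(1/\delta)$, outputs a deterministic joint policy whose equivalence class has a law within total variation distance $\delta$ of $\sigma(\Gamma)$.*

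The proof (Appendix D) averages Lemma 1 over random coordinate systems whose law is invariant. The players then agree on one distribution, but a device must draw from it.

## 7 Discussion

Theorem 1 avoids the hardness of Theorem 4 because Set PSRO uses payoffs away from equilibrium, which a polytope rule must ignore.

The rule has no welfare guarantee, and some loss is unavoidable. If two players earn 1 for picking the same one of $m$ indistinguishable actions, every invariant ICCE pays $1/m$. The rule also needs exact payoffs, and its running time is a polynomial of high degree. We make no claim about practical performance.

Two problems remain open. One is whether Theorem 1 extends to three players. The other is invariant selection of CEs. Any such result would have to use more than the polytope structure, since finding an approximate CE of a polytope game is PPAD-complete (Anagnostides et al., 2026).

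## 8 Conclusions

Every two-player, general-sum extensive form game with perfect recall has a solution that extends minimax and keeps its unique payoffs, interchangeable plans, independence of representation and polynomial-time computability. The price is a public signal and coarse incentives. With more players, a unique invariant CCE can still be sampled efficiently. Unless NP = RP, no rule based on the equilibrium polytope can be sampled efficiently.

## A Proof of Iterated Minimax

### A.1 Heights of Subspaces

The *height* $H(U)$ of a rational subspace $U\subseteq\mathbb R^m$ is the volume of a fundamental cell of the lattice $U\cap\mathbb Z^m$, with $H(\{0\})=1$ (Schmidt, 1967). We have $H(\mathbb R^m)=1$ and $H(U\times V)=H(U)H(V)$. Deleting coordinates that vanish on $U$ preserves its height.

By the Cauchy–Binet formula, $H(U)^2$ is the sum of the squared maximal minors of a lattice basis. Hence $H(U)\ge1$. It also follows that the entries of the reduced echelon basis of $U$ are ratios of integers of absolute value at most $H(U)$.

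**Lemma 2 (Heights of Kernels).** *Let $E$ be a bilinear form with an integer matrix of operator norm $\|E\|$. Suppose its restriction to rational subspaces $U\times V$ has rank $r$, left kernel $U_0$ and right kernel $V_0$. Then*
$$H(U_0)H(V_0)\le\|E\|^r\,H(U)H(V).$$

*Proof.* The case $r=0$ is trivial. Extend a basis of the integer points of $U_0$, by vectors $u_1,\dots,u_r$, to a basis of the integer points of $U$. Choose $v_1,\dots,v_r$ likewise. The matrix $(E(u_i,v_j))$ is integral and nonsingular, so its determinant has absolute value at least 1.

This matrix is unchanged if we project each $u_i$ onto $U_0^\perp$ and each $v_j$ onto $V_0^\perp$. The projected vectors span parallelepipeds of volumes $H(U)/H(U_0)$ and $H(V)/H(V_0)$. Writing them in orthonormal bases of their spans gives
$$1\le|\det(E(u_i,v_j))|\le\|E\|^r\,\frac{H(U)}{H(U_0)}\,\frac{H(V)}{H(V_0)}.\qquad\square$$

### A.2 Proof of Theorem 2

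Let $X$ be presented by $A=(x_0,s_0)+U$, with slack variables $s\in\mathbb R^I$. Let $Y$ be presented by $A'=(y_0,u_0)+V$, with slack variables $u\in\mathbb R^J$. We store the two offsets and the reduced echelon bases of $U$ and $V$. Dots denote direction vectors.

An append takes a product of presentations. Consider a play, with $B$ scaled to be integral.

**The new presentations.** Dualizing the inner optimization shows that player 1's optimal set is the projection to $x$ of the optimal set of
$$\max\ B(x,y_0)-\mu\cdot u_0\quad\text{s.t.}\quad(x,s)\in A,\quad s,\mu\ge0,\quad B(x,\dot y)=\mu\cdot\dot u\ \ \forall(\dot y,\dot u)\in V .$$
Player 2's optimal set is obtained in the same way from
$$\min\ B(x_0,y)+\nu\cdot s_0\quad\text{s.t.}\quad(y,u)\in A',\quad u,\nu\ge0,\quad B(\dot x,y)=-\nu\cdot\dot s\ \ \forall(\dot x,\dot s)\in U .$$
These LPs are dual to one another, with duality gap $\nu\cdot s+\mu\cdot u$. Both have optimal solutions, since $X$ and $Y$ are nonempty polytopes.

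By strict complementarity (Goldman & Tucker, 1956), some optimal pair satisfies $s+\nu>0$ and $u+\mu>0$ in every coordinate. Let $I_0$ and $J_0$ be the supports of its $\nu$ and $\mu$. They index the slacks that vanish in all optimal solutions, so they can be found by linear programming.

A feasible point of either LP is optimal exactly when its gap against this pair is zero. The optimal sets are therefore presented by
$$A_{\rm new}=\{(x,s,\mu)\in A\times\mathbb R^{J_0}:\ s_{I_0}=0,\ \ B(x,\dot y)=\mu\cdot\dot u_{J_0}\ \ \forall(\dot y,\dot u)\in V\},$$
$$A'_{\rm new}=\{(y,u,\nu)\in A'\times\mathbb R^{I_0}:\ u_{J_0}=0,\ \ B(\dot x,y)=-\nu\cdot\dot s_{I_0}\ \ \forall(\dot x,\dot s)\in U\}.$$

**Number of variables.** Delete the zero coordinates $s_{I_0}$ and $u_{J_0}$. The new slacks are indexed by the disjoint unions $(I\setminus I_0)\sqcup J_0$ and $(J\setminus J_0)\sqcup I_0$. Their total number is still $|I|+|J|$. So only appends add variables, and there are always $O(L)$ of them.

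**Size of the bases.** On $(U\times\mathbb R^{J_0})\times(V\times\mathbb R^{I_0})$ define
$$E\big((\dot x,\dot s,\dot\mu),(\dot y,\dot u,\dot\nu)\big)=B(\dot x,\dot y)-\dot\mu\cdot\dot u_{J_0}+\dot\nu\cdot\dot s_{I_0}.$$
The left kernel of $E$ is exactly the direction space of $A_{\rm new}$, and its right kernel is that of $A'_{\rm new}$.

By Lemma 2, a play increases $\log H(U)+\log H(V)$ by at most $O(L)\log(\|B\|+2)$. An append increases it by a polynomial in the length of its input. Both terms are nonnegative and there are at most $L$ operations. Hence one fixed polynomial in $L$ bounds the size of the stored bases throughout.

**Size of the offsets.** Seek a point of $A_{\rm new}$ of the form $(x_0+\dot x,\,s_0+\dot s,\,\mu)$ with $(\dot x,\dot s)\in U$. The conditions are
$$\dot s_{I_0}=-(s_0)_{I_0},\qquad B(\dot x,\dot y)-\mu\cdot\dot u_{J_0}=-B(x_0,\dot y),$$
where $(\dot y,\dot u)$ runs over the basis of $V$. This system is solvable. Its coefficients involve only $B$ and the stored bases, and its right side is linear in the old offset.

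Gaussian elimination thus gives the new offset as a matrix times the old one. The size of that matrix is bounded by a fixed polynomial in $L$, independently of the offset. A product of at most $L$ such matrices has polynomial size. The same argument applies to $A'$.

All stored data have polynomial size, so every operation takes polynomial time. $\square$

## B Proofs for Set PSRO

### B.1 Proof of Lemma 1

The argument follows Jiang & Leyton-Brown (2015) and Farina & Pipis (2024), with attention to what the output depends on.

We use Theorems 6.4.1 and 6.4.9 of Grötschel et al. (1993). They concern a rational polyhedron with a known bound on the encoding length of its defining inequalities. Given a separation oracle, emptiness can be decided, and separation and linear optimization reduce to one another. These algorithms are deterministic, and run in oracle time polynomial in the dimension and the bound.

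We access the game in only two ways. We evaluate the functions $g_p$, and we ask for the lexicographically first maximizer of a linear function over $P_p$. Both take polynomial time, and neither answer depends on the description.

Let $m=\sum_p(k_p+1)$. Let $\iota_p(z)\in\mathbb R^m$ have $(1,z)$ in block $p$ and zeros elsewhere, and put $D=\operatorname{conv}\bigcup_p\iota_p(P_p)$. We can optimize over $D$, and hence separate from it. For a profile $a$, define $h_a\in\mathbb R^m$ by
$$h_a\cdot\iota_p(z)=g_p(z,a_{-p})-g_p(a)\qquad\text{for all }p\text{ and }z\in\mathbb R^{k_p}.$$
Weights $\lambda$ form a CCE exactly when
$$\sum_a\lambda_a\,h_a\cdot w\le0\qquad\text{for all }w\in D.\tag{1}$$

Given $w\in D$, read off from its blocks a convex combination $w=\sum_p\theta_p\iota_p(b_p)$. If $\theta_p=0$, take $b_p$ to be the first vertex of $P_p$. Then $h_b\cdot w=0$. The map $a\mapsto h_a\cdot w$ is affine in each $a_p$. Replacing the components of $b$ one at a time by minimizing vertices gives a vertex profile $a$ with $h_a\cdot w\le0$.

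Suppose $N$ bounds the encoding lengths of the vertices of $D$ and of $h_a$ for all vertex profiles $a$. For any nonempty set $Z$ of vertex profiles, consider
$$\max_{w\in D}\ \min_{a\in Z}\ h_a\cdot w .$$
This is a coordinate of a vertex of a polyhedron in $\mathbb R^{m+1}$ whose inequalities have length $\operatorname{poly}(m,N)$. It is therefore either nonpositive or at least $\gamma=2^{-\operatorname{poly}(m,N)}$, where $\gamma$ does not depend on $Z$.

Run the emptiness algorithm on
$$\{w\in D: h_a\cdot w\ge\gamma\text{ for all vertex profiles }a\}.$$
Every query can be separated, either from $D$ or by the profile constructed above, so the algorithm reports emptiness. Let $Z$ be the polynomially many profiles it generates. The same run is valid for the polyhedron that keeps only $D$ and the constraints from $Z$, so that polyhedron is also empty. The displayed max-min is then nonpositive. By the minimax theorem, some distribution on $Z$ satisfies (1).

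Compute the lexicographically first such distribution, separating (1) by optimization over $D$. It is an extreme point of the feasible set. Condition (1) involves only the $m$ numbers $\sum_a\lambda_ah_a$, so its support has size at most $m+1$.

It remains to remove the dependence on $N$. Try $N=1,2,\dots$, stopping each run at its polynomial step bound. Return the first output that is a distribution on at most $m+1$ vertex profiles and satisfies (1). This succeeds for some $N$ polynomial in the input length. Every decision depends only on the two kinds of query. $\square$

### B.2 Progress

**Lemma 3 (Unprofitable Responses).** *If step 4 keeps the candidate, then $\dim X_\lambda+\dim Y_\lambda$ decreased in step 3.*

*Proof.* Both sets can only shrink. Take $p=1$, the other case being symmetric. Since $Y^*$ is empty, the zero-sum game $G_1$ on $K_1\times Y_\lambda$ has value $v>w_1$.

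Let $\hat y\in Y_\lambda$ be optimal for the minimizer. The function $G_1(\cdot,\hat y)$ is at most $v$ on $K_1$, and equals $v$ on player 1's optimal set. Its maximizers form a face, so it equals $v$ on all of $\mathrm{BR}_1$.

Let $Y'_\lambda\subseteq Y_\lambda$ be the set after step 3, and let $z\in\mathrm{BR}_1$ be any policy that the new slot can then hold. The state is settled and the candidate was kept, so $G_1(z,\cdot)$ equals a constant $c\le w_1$ on $Y'_\lambda$. It equals $v>c$ at $\hat y\in Y_\lambda$. Hence $\dim Y'_\lambda<\dim Y_\lambda$. $\square$

**Lemma 4 (Profitable Responses).** *From each call of the meta-solver to the next, the pair $(r_1+r_2,\ \dim W_1+\dim W_2)$ strictly increases in lexicographic order.*

*Proof.* Primes denote objects at the later call. Each $M_p$ is a submatrix of $M'_p$, so ranks do not fall. Suppose neither rises. Then $R_p$ and $C_p$ are unchanged. The choices for old slots have only shrunk, so $W_p\subseteq W'_p$. Suppose for contradiction that $W'_p=W_p$ for both players.

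Fix $(x,y)\in X'\times Y'$. The later state is settled, so every $x_i$ lies in $K_1\cap W'_1=K_1\cap W_1$, and every $y_j$ lies in $K_2\cap W_2$. With the maps from the earlier call,
$$\kappa_p\,\alpha_p(x_i)^\top=M'_p[i,C_p],\qquad\kappa_p\,\beta_p(y_j)=M'_p[R_p,j].$$
The matrix $M'_p$ has the same rank as its nonsingular submatrix $Q_p$. Therefore, for all slots $i$ and $j$,
$$M'_p[i,j]=M'_p[i,C_p]\,Q_p^{-1}\,M'_p[R_p,j]=\kappa_p\,g_p\big(\alpha(x_i),\beta(y_j)\big).\tag{2}$$

Next we show that $\alpha(x_{i_t})=a^t$. Since $a^t$ is a vertex of $P_1$, the set $\Phi=\{z\in K_1\cap W_1:\alpha(z)=a^t\}$ is a face of $K_1\cap W_1$. A relative interior point $z$ of $\Phi$ lies in the relative interior of $F_t=\operatorname{face}(\Phi)$. As $x_{i_t}\in F_t\cap W_1$, the segment from $x_{i_t}$ to $z$ extends beyond $z$ within $K_1\cap W_1$. Because $\Phi$ is a face, $x_{i_t}\in\Phi$. In the same way $\beta(y_{j_t})=b^t$.

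The later call was triggered by a profitable slot, say slot $i$ of player 1. By (2),
$$\sum_t\lambda_t\,g_1(\alpha(x_i),b^t)>\sum_t\lambda_t\,g_1(a^t,b^t).$$
But $\alpha(x_i)\in P_1$, and the weighted pairs $(a^t,b^t)$ form a CCE of the folded game. This is a contradiction. $\square$

### B.3 Proofs of Theorems 5 and 1

**Correctness.** On termination the state is settled, which gives condition 2 of an ICCE. The definitions of $X^*$ and $Y^*$ give condition 1.

**Running time.** The pair in Lemma 4 lies in $\{0,\dots,2d\}^2$, so there are at most $(2d+1)^2$ meta-solver calls. Each adds at most $2(4d+3)$ slots. By Lemma 3, step 3 runs at most $2d+1$ times per candidate. There are thus $O(d^3)$ slots and $O(d^6)$ plays.

Every appended polytope is a face of some $K_p$, described by a set of zero coordinates. Every form played is $G_1$ or $-G_2$ on a pair of slots. The constants subtracted in step 1 come from four operations and have polynomial size. So the total length of the operations is polynomial in $|\Gamma|$, and Theorem 2 applies.

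Every other quantity is computed from the current state, or from the state at the latest meta-solver call, by linear algebra, linear programming and one use of Lemma 1. The whole run takes polynomial time.

**Invariance.** The steps of Algorithm 1 can be stated for any two polytopes with bi-affine payoffs. In particular, $W_p$ enters only through $K_p\cap W_p$, which is defined by payoffs.

Let $\psi_p:K_p\to K'_p$ be affine surjections with $G_p=c_p\,G'_p\circ\psi+b_p$ and $c_p>0$. We claim that the two runs make the same decisions, and that the state in the first game is always the full preimage of the state in the second. Applying this to the quotient maps $K_p\to\bar K_p$, and then to isomorphisms, proves invariance.

The claim follows by induction from three observations.

1. Products and optimal sets commute with taking preimages under $\psi$. So do the definitions of $X^*$, $Y^*$ and $K_p\cap W_p$. The map $\psi$ sends $X_\lambda$ and $Y_\lambda$ onto their counterparts, so the optimal sets in Section 5.1 are also preimages.
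2. For nonempty convex $S'\subseteq K'_p$, we have $\operatorname{face}(\psi_p^{-1}S')=\psi_p^{-1}(\operatorname{face}S')$. Indeed, the right side is a face $F$ containing $\psi_p^{-1}S'$. The map $\psi_p$ sends the relative interior of $F$ onto that of $\operatorname{face}S'$, which meets $S'$. So $\psi_p^{-1}S'$ meets the relative interior of $F$.
3. After step 1, $M_p=c_pM'_p$. The ranks and bases therefore agree, and $\kappa_p$ cancels $c_p$. The two folded games have identical strategy sets and payoff functions, so Lemma 1 returns the same list in both runs.

This proves Theorem 5.

**Constant-sum games.** The first play produces the two optimal strategy sets, and the second changes nothing. Then $X^*=X$ and $Y^*=Y$, so the algorithm stops with $T=1$. This completes Theorem 1. $\square$

## C Proofs of Hardness

### C.1 Proof of Theorem 3

Take a graph with $k$ vertices and arbitrarily oriented edges, and an integer $c\ge1$. It is coNP-hard to decide whether every cut has at most $c$ edges.

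In the zero-sum game $\Gamma_0$, player 2 picks an edge $e$. Simultaneously, player 1 picks an edge $e'$ and a sign $\pm$. Player 1 receives $\pm c$ if $e=e'$, and 0 otherwise. Viewed as payoff vectors indexed by $e$, player 1's policies form the $\ell_1$ ball of radius $c$.

The game $\Gamma_1$ gives player 1 one more option. Under it, chance shows player 1 a uniformly random vertex $v$, and player 1 names a sign $s_v$. The payoff is $ks_v/2$ if $v$ is the head of $e$, $-ks_v/2$ if it is the tail, and 0 otherwise. The resulting payoff vector has entries in $\{0,\pm1\}$, and its $\ell_1$ norm is the size of the cut $s$.

If all cuts have size at most $c$, each new policy is equivalent to an old one, and the games are isomorphic.

Conversely, suppose they are isomorphic. Both have payoff range $[-c,c]$, so the isomorphism preserves payoffs. In both games $\bar K_2$ is a simplex with one vertex per edge. Hence $\max_x\sum_e|G_1(x,e)|$ is the same in both games, and no cut exceeds $c$. $\square$

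### C.2 Proof of Theorem 4

Valiant & Vazirani (1986) show that NP = RP if a randomized polynomial-time algorithm finds, with constant probability, the solution of every 3-CNF formula that has exactly one. Take such a formula, and fix an integer $k\ge2/\delta$. As in Rabin's (1979) reduction for square roots, we hide one known solution among unknown ones.

Chance privately gives each player an independent, uniformly random clause. The players then move simultaneously. Each either opts out, or names a colour in $\{1,\dots,k\}$ and truth values for the three literals of their clause.

Opting out pays 0. Any other action pays 0 if the opponent also opts in, the colours agree, and the named values are consistent and satisfy both clauses. Otherwise it pays $-1$.

No payoff is positive, and each player can secure 0. So every joint policy in the support of a CCE pays both players 0 on every pair of clauses. In such a joint policy, if one player opts in at some clause, the other opts in at all clauses, and then so does the first. They then use a single colour and both follow the satisfying assignment.

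There are thus exactly $k+1$ such joint policies: $z_0$, which always opts out, and $z_1,\dots,z_k$, one per colour. Each is a Nash equilibrium. The CE and CCE polytopes both equal the simplex on $\{z_0,\dots,z_k\}$, and all payoffs on it are zero.

Now permute the action names independently and uniformly at every information set. This changes only the leaf payoffs. The $z_i$ use distinct actions at every information set, so the law of the relabelled tuple $(z_0,\dots,z_k)$ is unchanged by reordering it. A polytope rule sees only the unordered set. It therefore gives $z_0$ expected probability $1/(k+1)$.

A sampler within distance $1-\delta$ outputs one of $z_1,\dots,z_k$ with probability at least $\delta-1/(k+1)\ge\delta/2$. Undoing the permutations reveals the satisfying assignment. $\square$

## D Proof of Selection for $n$ Players

**Reduced polytopes.** Choose a basis $\mathcal B_r$ of the linear span of each $K_r$. Two policies of player $p$ are equivalent exactly when their difference lies in the kernel of the positive semidefinite form
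$$z\mapsto\sum_q\ \sum_{b\in\prod_{r\ne p}\mathcal B_r}G_q(z,b)^2 .$$
After expanding the square over pairs of leaves, the sum over $b$ factors across players. So we can compute this form in polynomial time, and with it a presentation of $\bar K_p$.

**Random frames.** For a polytope $F$ of positive dimension, draw a linear function $f$ on its direction space uniformly from the convex body
$$F^\diamond=\{f: f(z-z')\le1\text{ for all }z,z'\in F\}.$$
Almost surely $f$ has a unique maximizer and a unique minimizer on $F$. Call the maximizer a *random vertex* of $F$. If $F$ is a point, its random vertex is that point.

Let $v_0$ be a random vertex of $\bar K_p$. While $v_0,\dots,v_i$ do not affinely span $\bar K_p$, do the following.

1. Let $\pi$ be the quotient by the directions of their affine hull.
2. Draw $f$ for the polytope $\pi\bar K_p$. Let $z$ be its maximizer, or its minimizer if the maximizer is $\pi v_0$.
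3. Let $v_{i+1}$ be a random vertex of the face $\bar K_p\cap\pi^{-1}(z)$.

Each new vertex lies outside the affine hull of the earlier ones. The result is an ordered affine basis of vertices, which we call a *frame*. Linear bijections preserve uniform distributions, so the law of the frame commutes with affine bijections.

**The rule.** Order the players uniformly at random, and draw a frame for each. In frame coordinates each $\bar K_p$ is a full-dimensional polytope. Lifting the frame vertices to $K_p$ expresses the payoffs in the form required by Lemma 1.

From each payoff subtract its value at the profile of first frame vertices. If the result is not identically zero, divide it by the absolute value of its lexicographically first nonzero value on profiles of frame vertices. That profile can be found one player at a time, using sums of squares as above.

Apply Lemma 1, and let $\sigma(\Gamma)$ be the expectation of the resulting CCE. It is an exact CCE by convexity. An isomorphism, or a permutation of the players, preserves the law of the order and the frames. For corresponding choices the normalized games are identical, so Lemma 1 returns corresponding outputs. Hence $\sigma$ has the stated invariance.

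**Sampling.** We use the following consequence of convex body sampling (Dyer et al., 1991; Lovász & Vempala, 2006), after ellipsoidal rounding. Suppose a convex body has a membership oracle and lies between given concentric balls of radii $r$ and $R$. Then one can generate a point that, under a suitable coupling, is within distance $\eta$ of a uniform point with probability at least $1-\eta$. The time is polynomial in the dimension, $\log(R/r)$ and $\log(1/\eta)$.

The construction makes at most $n(2d+1)$ draws. Each polytope $F$ involved has at most $2^d$ vertices, all of polynomial encoding length. So $F^\diamond$ lies between balls about the origin of radii $2^{-\operatorname{poly}(|\Gamma|)}$ and $2^{\operatorname{poly}(|\Gamma|)}$, and membership in it is decided by an LP.

An error of $\eta$ changes the maximizer or minimizer only if the uniform point is within $\eta$ of a hyperplane $f(v-v')=0$, for distinct vertices $v,v'$ of $F$. There are at most $4^d$ such hyperplanes. Comparing the volume of these slabs with that of the inner ball bounds this probability by $2^{\operatorname{poly}(|\Gamma|)}\eta$.

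Taking $\eta=\delta\,2^{-\operatorname{poly}(|\Gamma|)}$ makes all computed frames agree with the ideal ones, except with probability $\delta/2$. We use enough random bits that drawing the order, and drawing a profile from the output of Lemma 1, together add error at most $\delta/2$.

Finally, the preimage of a vertex of $\bar K_p$ is a face of $K_p$. Any vertex of that face is a deterministic policy in the required class, and one can be found by linear programming. This proves Theorem 6. $\square$
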